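# The Price of Privacy in Adversarial Bandits with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when differential privacy has only an additive cost in adversarial online learning with a feedback graph. For every undirected graph with $K$ arms and independence number $\alpha$, we give an $\epsilon$-differentially private algorithm with regret $\tilde O(\sqrt{\alpha T}+\alpha^2/\epsilon)$ against an oblivious adversary. The first term is the optimal non-private rate, and $K$ enters only through logarithms. On perfect graphs the second term improves to $\alpha/\epsilon$, which we show to be optimal for long horizons. Directed graphs behave differently, although they have the same non-private rate: one with $\alpha=1$ forces regret $\Omega(\sqrt{T/\epsilon})$. In general, the additive price of privacy lies between $m/\epsilon$ and $m^2/\epsilon$ up to logarithms, where $m$ is the size of the largest acyclic induced subgraph.

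## 1 Introduction

In a bandit problem with a feedback graph, an agent picks one of $K$ arms in each of $T$ rounds. It suffers the loss of that arm and also sees the losses of the arms that it points to in a known graph (Mannor and Shamir 2011). The empty graph gives the multi-armed bandit, and the complete graph gives prediction with expert advice. The optimal regret is $\tilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number, whether or not the graph is directed (Alon et al. 2015; 2017). Learning is therefore possible with far more arms than rounds.

The model applies whenever a response to one option reveals the response to others. A user who clicks on an advertisement shows interest in similar ones, and a bidder's response to one reserve price determines the outcome at every higher one. A single person then affects many observations, which makes differential privacy harder to obtain. Adding Laplace noise to each observed loss, for example, requires noise proportional to the number of observed arms.

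Earlier work on privacy treats the two extreme graphs. For the adversarial bandit, Tossou and Dimitrakakis (2017) and Agarwal and Singh (2017) obtained regret $\tilde O(\sqrt{KT}/\epsilon)$, which Asi, Raman and Talwar (2025) improved to $O(\sqrt{KT/\epsilon})$. For experts, Agarwal and Singh showed that the cost of privacy is additive, with regret $\tilde O(\sqrt T+K/\epsilon)$, and asked whether this survives bandit feedback. After progress by Asi et al. (2023), the paper *A Few Experts Suffice* (2026) reached $\tilde O(\sqrt T+1/\epsilon)$ for experts. We know of no private algorithm for general feedback graphs. The available guarantees ignore the side observations and are polynomial in $K$.

We ask whether a private agent can keep the rate $\sqrt{\alpha T}$ and pay only an additive term that is polylogarithmic in $K$ and $T$. We show that it can on every undirected graph, and that in general it cannot on directed graphs. Both answers come from one parameter, the size of the largest acyclic induced subgraph.

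Several known ideas enter the algorithm. It reduces regret in layers, as in work on experts with bounded memory (Peng and Zhang 2023; Peng and Rubinstein 2023), and it commits to few arms, as in *A Few Experts Suffice*. It explores with the weight doubling of online set cover (Alon et al. 2009). Its selection rule is related to that of Awerbuch et al. (1996), and its betting rule to that of Kapralov and Panigrahy (2011).

Section 2 gives the definitions. Section 3.1 describes and analyses the algorithm, and Section 3.2 proves the lower bound.

## 2 Preliminaries

### 2.1 The bandit problem with a feedback graph

Let $G$ be a known directed graph on $K\ge2$ arms, with a self-loop at every arm. An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the agent plays an arm $I_t$, suffers $\ell_t(I_t)$, and observes $\ell_t(x)$ for every $x$ with $I_t\to x$.

A set of arms is *acyclic* if it induces no directed cycle other than self-loops. Let $\operatorname{mas}(G)$ be the largest size of such a set. In an undirected graph every edge is a 2-cycle, so $\operatorname{mas}(G)=\alpha(G)$.

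**Regret.** Let $x^*$ be an arm of least total loss. The expected regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(x^*)\big).$$

### 2.2 Differential privacy

**Definition 2.1.** An algorithm is $\epsilon$-differentially private if, for all loss sequences $\ell,\ell'$ that differ in one round and every set $E$ of action sequences,
$$\mathbb P_\ell(I_{1:T}\in E)\le e^\epsilon\,\mathbb P_{\ell'}(I_{1:T}\in E).$$

The entire loss vector of that round may change. We use two standard mechanisms.

**Sparse vector.** This mechanism has a sensitivity $\sigma$, a cutoff $n$ and a budget $\epsilon'$. It answers the question "is $f\ge0$?" with yes exactly when $f+\xi\ge\zeta$. Here $\xi\sim\mathrm{Lap}(4n\sigma/\epsilon')$ is fresh for each question, and $\zeta\sim\mathrm{Lap}(2n\sigma/\epsilon')$ is redrawn after each yes. It stops after $n$ yes answers. If every value $f$ changes by at most $\sigma$, the probability of any given sequence of answers changes by a factor of at most $e^{\epsilon'}$ (Dwork and Roth 2014, Theorems 3.23 and 3.25).

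**Tree aggregation.** To release the prefix sums of a stream, add independent $\mathrm{Lap}(\beta)$ noise to its sum over each dyadic interval (Dwork et al. 2010; Chan, Shi and Song 2011). For an integer $L\ge1+\log_2T$, each round lies in at most $L$ such intervals, and each prefix is a disjoint union of at most $L$ of them. Following Agarwal and Singh (2017), we pad with fresh noise so that the error on every prefix, including the empty one, is a sum of exactly $L$ independent $\mathrm{Lap}(\beta)$ variables.

**Notation.** Throughout, $0<\epsilon\le1$ and $L=\lceil\log_2(2KT)\rceil$, and $\tilde O$ hides powers of $L$. The letter $C$ denotes a sufficiently large absolute constant. The algorithm is given a partition $V_1,\dots,V_r$ of the arms and integers $m_g\ge\operatorname{mas}(G[V_g])$. The main case is $r=1$. We write
$$\lambda=\sqrt{T\sum_g m_g}+\frac1\epsilon\sum_g m_g^2 .$$

## 3 Algorithms and Analysis

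### 3.1 DP-Graph-Boost: privacy at an additive cost

The algorithm starts from the uniform strategy and improves it in stages, all of which run simultaneously. A stage consists of *units*. In each round a unit receives a distribution $b_t$ over the arms, called its *base*, and outputs a distribution $b'_t$. If $x^*$ beats the base by a large amount, some unit recovers a $1/\mathrm{poly}(L)$ fraction of that amount in expectation.

Every unit owns some *slots*, each with a fixed probability. It reads losses only in rounds in which one of its slots is drawn.

**Algorithm 1: DP-Graph-Boost**

Let $\kappa=1/(250L^4)$, $R_0=2\cdot10^5\,CL^{12}\lambda$ and $\rho_s=T(1-\kappa/4)^s$. Let $S$ be the least $s\ge0$ with $\rho_s<R_0$. Each stage $s<S$ has $L$ units, with scales $R=2^j\rho_s$ for $j=0,\dots,L-1$. In round $t$:

1. Let $b^0_t$ be uniform. For $s=0,\dots,S-1$, give $b^s_t$ as base to the units of stage $s$, and let $b^{s+1}_t$ be the average of their outputs.
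2. Independently draw $J_t$. It equals each slot with that slot's probability, and "exploit" with the remaining probability.
3. If $J_t$ is "exploit", play $I_t\sim b^S_t$. If it is a slot occupied by an arm, play that arm. If it is an empty slot, sample $I_t$ from the base of the unit that owns it.

We now describe a unit of scale $R$. Note that $R_0\le R\le4^L$, and put $\Delta=R/(100L)\ge1$. For an arm $x$, define its advantage over the base by
$$y_t(x)=\langle b_t,\ell_t\rangle-\ell_t(x),\qquad X_x(t)=\sum_{t'\le t}y_{t'}(x),\qquad W_x(t)=\max_{0\le t'\le t}|X_x(t')|.$$
The unit has one *tracker* for each part $V_g$, a *selector* and a *bettor*. The trackers estimate these quantities, the selector chooses one arm, and the bettor decides how much weight to put on it.

**Slots and estimates.** The tracker of $V_g$ has slots $0,1,\dots,n_g$, each of probability $q_g$, where
$$n_g=80L^3m_g,\qquad q_g=\frac{CL^5}{R}\Big(\frac T\lambda+\frac{m_g}\epsilon\Big),\qquad q=\min_g q_g.$$
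The total probability of the unit's slots is
$$\pi=\sum_g(n_g+1)q_g\le 81\,CL^8\lambda/R.\tag{1}$$
Since $\sum_{s<S}1/\rho_s\le4/(\kappa R_0)$, the slots of all units have total probability at most $648\,CL^8\lambda/(\kappa R_0)<1$. So step 2 is well defined.

The tracker *appoints* arms of $V_g$ as explorers. The $k$-th appointee occupies slot $k$, and is *active* until it is *dismissed*. Slot $0$ is always empty. An arm $x\in V_g$ is *covered* if $u\to x$ for an active explorer $u$ of this tracker.

All arms are initially *tracked*, and an arm that is *discarded* is never tracked again. Every arm tracked in round $t$ will be covered. Let $k_t(x)$ be the first slot that covers it, and set
$$\hat y_t(x)=\frac{\ell_t(I_t)\,\mathbf 1\{J_t=\text{slot }0\}-\ell_t(x)\,\mathbf 1\{J_t=\text{slot }k_t(x)\}}{q_g}.$$
This is computable from the feedback. Given the past,
$$\mathbb E\,\hat y_t(x)=y_t(x),\qquad \mathbb E\,\hat y_t(x)^2\le2/q_g,\qquad|\hat y_t(x)|\le1/q_g.\tag{2}$$
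A hat on any other quantity means that it is computed from $\hat y$ in place of $y$.

**Algorithm 2: the tracker of $V_g$**

Each arm has a counter $c(x)$, initially $0$. Let $p_c=2^{c-L}$ and $\tau_c=2R-2c\Delta$. All questions go to one sparse vector mechanism with sensitivity $1/q_g$, cutoff $2n_g$ and budget $\epsilon/3$. Before round $t$:

1. For each active explorer $u$, ask whether $\hat W_u(t-1)\ge3R$. If yes, dismiss it.
2. Scan the tracked arms $v\in V_g$. If $v$ is uncovered, ask whether $\hat W_v(t-1)\le\tau_{L+1}$. If yes, call $v$ a *witness*, appoint it, and do the following for every other tracked $x\in V_g$ with $x\to v$ and $c(x)<L$:
   - Increase $c(x)$ by one, to a value $c$, and toss a *level-$c$ coin* with heads probability $p_c$.
   - On heads, ask whether $\hat W_x(t-1)\le\tau_c$. If yes, appoint $x$.
3. Discard the arms that remain uncovered.

If the number of appointments reaches $n_g$, dismiss all explorers, discard all arms and stop.

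**The selector.** At the start, draw $\mu\in\{-R/4,R/4\}$, $i\in\{0,\dots,L-1\}$ and $k\in\{1,\dots,L\}$ uniformly and independently. Mark each arm independently with probability $2^{-k}$. Put
$$a=\mu+(25i+3)\Delta,\qquad a'=\mu-(25i+3)\Delta,$$
$$F_x(t)=\max\Big\{\min_{0\le t'\le t}X_x(t')-a',\ |X_x(t)-a|\Big\}.$$
Thus $F_x(t)$ is small when the advantage of $x$ has been as low as $a'$ and is now near $a$.

After each round $t$, ask whether $\hat F_x(t)\le2\Delta$ for each marked arm $x$ that was tracked in that round. The first arm to receive a yes becomes the *candidate* $\bar x$, and these questions end. The candidate is *held* from the next round on. After each round $t$ in which it is held, ask whether $\hat X_{\bar x}(t)\ge a+20\Delta$. Holding ends permanently when the answer is yes or $\bar x$ is discarded. The selector's questions go to a sparse vector mechanism with sensitivity $1/q$, cutoff $2$ and budget $\epsilon/3$.

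**The bettor.** Let $z_t=\hat y_t(\bar x)$ if the candidate is held in round $t$, and $z_t=0$ otherwise. Let $Z_t=z_1+\dots+z_t$. Tree aggregation with $\beta=3L/(\epsilon q)$ releases $Z_t+N_t$, where $N_t$ is the noise. Define
$$\eta=2L/\Delta,\qquad\phi(z)=\eta^{-1}\ln\big(1+e^{\eta(z-2\Delta)}\big).$$
If the candidate is held in round $t$, the unit outputs
$$b'_t=(1-\theta_t)b_t+\theta_t\delta_{\bar x},\qquad\theta_t=\phi'(Z_{t-1}+N_{t-1})\in(0,1),$$
where $\delta_{\bar x}$ is the point mass at $\bar x$. Otherwise it outputs $b'_t=b_t$.

**Theorem 3.1 (Regret).** The expected regret of DP-Graph-Boost satisfies
$$\mathcal R=O\bigg(L^{14}\Big(\sqrt{T\sum_g m_g}+\frac1\epsilon\sum_g m_g^2\Big)\bigg).$$

We prove four lemmas about a single unit and then combine the stages. Information flows in one direction. A unit reads only its own rounds, and the actions in those rounds are determined by its base, its trackers and fresh sampling randomness. Since the adversary is oblivious, this has three consequences:

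- **(I1)** The base sequence, and hence all the paths $X_x$, is independent of the unit's coins, marks and other internal randomness.
- **(I2)** The base and the trackers' runs are jointly independent of the selector's draws.
- **(I3)** The stream $(z_t)$ is independent of the unit's tree noise.

**Lemma 3.2 (Accuracy).** With probability at least $1-4^{-L}/2$, both of the following hold.

(a) $|\hat X_x(t)-X_x(t)|\le\Delta/2$ whenever $x$ is tracked in round $t$.

(b) A question "is $\hat f\le\tau$?" receives yes if $f\le\tau-\Delta$, and receives yes only if $f\le\tau+\Delta$. The symmetric statement holds for "is $\hat f\ge\tau$?".

*Proof.* Stop $\hat X_x-X_x$ when $x$ is discarded. By (2), this is a martingale with increments at most $2/q$ in absolute value and total conditional variance at most $2T/q$. By Freedman's inequality, it leaves $[-\Delta/2,\Delta/2]$ with probability at most
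$$2\exp\Big(-\frac{q\Delta^2}{16T+8\Delta/3}\Big).$$
This is $e^{-\Omega(CL)}$, because $R\ge\lambda$ gives $q\Delta^2\ge CL^3T/10^4$, and $q\Delta\ge CL^4/100$.

Each Laplace variable in a tracker's mechanism has scale at most $24n_g/(\epsilon q_g)=O(\Delta/(CL))$, and the same bound holds for the selector. Each therefore exceeds $\Delta/4$ in absolute value with probability $e^{-\Omega(CL)}$. There are $K$ arms and $2^{O(L)}$ questions, so a union bound suffices for large $C$.

Finally, $X_x(t)$, $W_x(t)$ and $F_x(t)$ are 1-Lipschitz functions of the path $X_x$ in the supremum norm. Estimation contributes at most $\Delta/2$ to the error of an answer, and Laplace noise contributes at most $\Delta/2$. ∎

The next lemma is the only place where the structure of the graph is used. It shows that few explorers suffice to watch every arm that stays close to the base, and that none of them is expensive.

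**Lemma 3.3 (Tracking).** There is an event $\mathcal G$ of probability at least $1-4^{-L}$ on which the conclusions of Lemma 3.2 hold, together with the following.

(a) No tracker reaches $n_g$ appointments.

(b) No arm with $W_x(T)\le R$ is ever discarded.

(c) For every explorer $u$, the sum of $-y_t(u)$ over its active rounds is at most $8R$.

*Proof.* Condition on all randomness except the unit's coins. By (I1), this fixes the sets
$$A_c(v,t)=\{x\in V_g:\ x\to v,\ W_x(t-1)\le\tau_c-\Delta\},\qquad v\in V_g,\ 1\le c\le L.$$
We exclude two failures of the coins.

The first is that, for some $(v,t,c)$, at least $6L/p_c$ level-$c$ coins are tossed for arms of $A_c(v,t)$, and the first $6L/p_c$ of them are all tails. Each toss is fresh, so for one triple this has probability at most $e^{-6L}$.

For the second, suppose that $v$ becomes a witness before round $t$. Let $Y_c$ be the set of arms whose counter $v$ raises to $c$ and which satisfy $W_x(t-1)\le\tau_c+\Delta$. This set is determined before its level-$c$ coins are tossed. The failure is that $p_c|Y_c|\le12L$ and yet at least $72L$ of these coins are heads. By the Chernoff bound, for one triple this has probability at most $2^{-72L}$.

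There are $KTL\le4^L$ triples, so the failures have total probability at most $4^{-L}/2$. Let $\mathcal G$ be the event that neither occurs and the conclusions of Lemma 3.2 hold. On $\mathcal G$ we have the following.

> **Claim.** When $v$ becomes a witness before round $t$, every level-$c$ coin previously tossed for an arm of $A_c(v,t)$ was tails.

Suppose that such a coin was heads for an arm $x$. Since $W_x$ is nondecreasing, it was at most $\tau_c-\Delta$ at that time, so $x$ was appointed. Dismissal requires $W_x\ge3R-\Delta$, so $x$ is still active. Then $x$ covers $v$, a contradiction.

*Counting witnesses.* Appointment requires $W_x\le2R$, and dismissal requires $W_x>2R$. Hence no arm is appointed twice, and the witnesses are distinct.

A witness $v$ satisfies $W_v(t-1)\le\tau_{L+1}+\Delta=\tau_L-\Delta$, so $v\in A_L(v,t)$. Suppose that $v$ points to $L$ earlier witnesses of the same tracker. Then its counter has reached $L$, and its level-$L$ coin was heads because $p_L=1$. This contradicts the claim. So each witness points to at most $L-1$ earlier ones.

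Colour the witnesses in order with $L$ colours, giving each a colour different from those of the earlier witnesses it points to. Within a colour class, every edge between distinct arms goes from an earlier witness to a later one. Each class is thus acyclic, and there are at most $Lm_g$ witnesses.

*Counting other appointments.* Fix a witness $v$, found before round $t$. Any arm that it causes to be appointed at level $c$ belongs to $Y_c$ and tossed heads.

For $c=1$ we have $p_1|Y_1|\le2^{1-L}K\le1$. For $c\ge2$, the identity $\tau_c+\Delta=\tau_{c-1}-\Delta$ gives $Y_c\subseteq A_{c-1}(v,t)$. Every arm of $Y_c$ has already tossed a level-$(c-1)$ coin. By the claim, and because the first failure does not occur, $|Y_c|<6L/p_{c-1}$. Hence $p_c|Y_c|\le12L$.

Because the second failure does not occur, at most $72L$ arms are appointed at each level. The tracker therefore makes at most $Lm_g(1+72L^2)<n_g$ appointments, which proves (a).

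For (b), note that $R\le\tau_{L+1}-\Delta$. Whenever an arm with $W_x(T)\le R$ is scanned, it is either covered already or is appointed and covers itself.

For (c), let $u$ be active in rounds $t_1,\dots,t_2$. Just before round $t_2$ it was either appointed or survived the dismissal question. Thus $W_u(t_2)\le3R+\Delta+1\le4R$, and $X_u(t_1-1)-X_u(t_2)\le8R$. ∎

The unit is meant to gain on the event
$$\mathcal E_R=\{X_{x^*}(T)\ge0\ \text{ and }\ R/2<W_{x^*}(T)\le R\}.$$

**Lemma 3.4 (Selection).**
$$\mathbb P(Z_T\ge15\Delta)\ge\frac{\mathbb P(\mathcal E_R)}{32L^2}-2\cdot4^{-L}.$$

*Proof.* Condition on the base and the trackers' runs. Suppose that $\mathcal E_R$ holds and $x^*$ is never discarded. By Lemma 3.3, this has probability at least $\mathbb P(\mathcal E_R)-4^{-L}$.

For $0\le i\le L$, let $U_i$ be the set of arms $x$ for which there are times $0\le t'\le t$, with $x$ tracked through round $t$, such that
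$$X_x(t')\le\mu-25i\Delta\qquad\text{and}\qquad X_x(t)\ge\mu+25i\Delta.$$
These sets decrease with $i$.

The path $X_{x^*}$ either rises from $0$ to above $R/2$, or falls below $-R/2$ and later becomes nonnegative. Since $25L\Delta=R/4$, we have $x^*\in U_L$ for one of the two values of $\mu$. Fix that value. Since $|U_0|\le K<2^L$, some $i<L$ satisfies $|U_{i+1}|\ge|U_i|/2$. Some $k\in\{1,\dots,L\}$ then satisfies $2|U_i|\le2^k<4|U_i|$.

By (I2), the selector draws this triple $(\mu,i,k)$ with probability $1/(2L^2)$. Given the triple, the probability that exactly one arm $x$ of $U_i$ is marked, and that $x\in U_{i+1}$, is
$$|U_{i+1}|\,2^{-k}(1-2^{-k})^{|U_i|-1}\ge\frac18\cdot\frac12.$$
It remains to show that these events and $\mathcal G$ together imply $Z_T\ge15\Delta$.

An arm can become the candidate only when its value of $F$ is at most $3\Delta$, which places it in $U_i$. So only $x$ can become the candidate. Since $x\in U_{i+1}$, its path rises from below $a'$ to at least $a+22\Delta$ while it is tracked. The steps have size at most $1\le\Delta$, so $F_x\le\Delta$ when this rise first reaches $a$. Hence $x$ is selected at that time or earlier, say after round $t_1$, and $X_x(t_1)\le a+3\Delta$.

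The second question receives yes no later than the end of the rise, say after round $t_2$. Then $X_x(t_2)\ge a+19\Delta$, and
$$Z_T=\hat X_x(t_2)-\hat X_x(t_1)\ge16\Delta-\Delta.\qquad∎$$

The selector is usually wrong. The bettor ensures that a wrong candidate costs only $O(\lambda)$, however large $R$ is.

**Lemma 3.5 (Gain of a unit).**
$$\mathbb E\sum_t\langle b_t-b'_t,\ell_t\rangle\ge\frac{R}{250L^3}\,\mathbb P(\mathcal E_R)-3\lambda.$$

*Proof.* By (2), the left side equals $\mathbb E\sum_t\phi'(Z_{t-1}+N_{t-1})z_t$. All the $N_t$ have the same law. By (I3), we may replace them with one copy $N$ independent of the stream, as in Agarwal and Singh (2017). Since $0\le\phi''\le\eta/4$, Taylor's formula and telescoping give the lower bound
$$\mathbb E\,\phi(Z_T+N)-\mathbb E\,\phi(N)-\frac\eta8\sum_t\mathbb E z_t^2 .$$

For the first term, $N$ has mean zero, $\phi$ is convex, and $\phi(z)\ge\max\{z-2\Delta,0\}$. By Jensen's inequality, Lemma 3.4 and $R\le4^L$,
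$$\mathbb E\,\phi(Z_T+N)\ge13\Delta\,\mathbb P(Z_T\ge15\Delta)\ge\frac R{250L^3}\mathbb P(\mathcal E_R)-1.$$

For the second, $\eta\beta\le600/(CL^2)\le1/2$. The moment generating function of the Laplace law gives
$$\mathbb E\,\phi(N)\le\eta^{-1}e^{-2\eta\Delta}(1-\eta^2\beta^2)^{-L}\le4^Le^{-4L}(4/3)^L\le1.$$

By (2), the third is at most $\eta T/(4q)\le50\lambda/(CL^3)\le\lambda$. The lemma follows because $\lambda\ge1$. ∎

*Proof of Theorem 3.1.* Let $D_s=\sum_t(\langle b^s_t,\ell_t\rangle-\ell_t(x^*))$. We show by induction that $\mathbb ED_s\le\rho_s$ for all $s\le S$. This holds for $s=0$ because $\rho_0=T$.

The units of stage $s$ share one base, and for them $X_{x^*}(T)=D_s$. Suppose that $D_s>\rho_s/2$. Then $W_{x^*}(T)\in(\rho_s/2,T]$, so $\mathcal E_R$ holds for one of the scales $R$ of this stage, and that scale is at least $D_s$. In every case, therefore,
$$\sum_R R\,\mathbf 1\{\mathcal E_R\}\ge D_s-\rho_s/2.$$
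Averaging Lemma 3.5 over the $L$ units gives
$$\mathbb ED_{s+1}\le(1-\kappa)\,\mathbb ED_s+\frac{\kappa\rho_s}2+3\lambda\le\Big(1-\frac\kappa4\Big)\rho_s=\rho_{s+1}.$$
Here we used $3\lambda\le\kappa R_0/4\le\kappa\rho_s/4$. This completes the induction.

Now split the regret according to $J_t$, which is independent of the past. The exploitation rounds contribute at most $\rho_S<R_0$.

A unit of stage $s$ and scale $R$ contributes $\pi\,\mathbb ED_s\le\pi R$, plus a correction for its occupied slots. For each slot, the correction is $q_g$ times the expected sum of $-y_t(u)$ over the rounds in which an explorer $u$ occupies it. By Lemma 3.3(c), the corrections total at most $8\pi R+T4^{-L}$. By (1), the unit thus contributes $O(L^8\lambda)$.

There are $S=O(L/\kappa)=O(L^5)$ stages with $L$ units each. Hence $\mathcal R\le R_0+O(L^{14}\lambda)=O(L^{14}\lambda)$. ∎

**Corollary 3.6.** DP-Graph-Boost achieves the following regret bounds.

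(a) $\tilde O(\sqrt{\alpha T}+\alpha^2/\epsilon)$ on every undirected graph.

(b) $\tilde O(\sqrt{\bar\chi T}+\bar\chi/\epsilon)$ on every graph that can be partitioned into $\bar\chi$ cliques. For perfect graphs, $\bar\chi=\alpha$.

(c) $\tilde O(\sqrt{mT}+m^2/\epsilon)$ on every directed graph, where $m=\operatorname{mas}(G)$.

*Proof.* For (a) and (c), use a single part. For (b), use the cliques as parts, with $m_g=1$. ∎

Given the partition and the numbers $m_g$, the algorithm runs in time polynomial in $K$ and $T$.

**Theorem 3.7 (Privacy).** DP-Graph-Boost is $\epsilon$-differentially private.

*Proof.* As in Tossou and Dimitrakakis (2017), the actions are a post-processing of Laplace-perturbed feedback, and disjoint rounds compose in parallel. We give the details because our mechanisms interact.

Fix the variables $J_t$, the seeds used to sample actions, the coins, the selectors' draws and the padding noise. These can all be generated without looking at the losses. The *transcript* consists of all sparse vector answers and all noisy dyadic sums. It determines the bases, explorers, candidates and actions. It also determines each input to each mechanism as a function of the losses.

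A run produces a given transcript exactly when every mechanism returns its recorded outputs on these inputs. The mechanisms use independent noise, so the density of the transcript is a product with one factor per mechanism.

Now change $\ell_t$. If $J_t$ is "exploit", no factor changes. Otherwise $J_t$ is a slot of one tracker, say that of $V_g$ in some unit. With the transcript fixed, the only estimates that change are this tracker's $\hat y_t(x)$, each by at most $1/q_g$. Only three factors are affected:

- The values in this tracker's questions change by at most $1/q_g$.
- The values in this unit's selector's questions change by at most $1/q$.
- At most $L$ dyadic sums of this unit's bettor change, each by at most $1/q$.

Each of the three changes by a factor of at most $e^{\epsilon/3}$. This holds for every transcript, including those outside $\mathcal G$. Integrating over transcripts and the fixed randomness proves the theorem. ∎

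### 3.2 The price of acyclic subgraphs

Without privacy, the rate on directed graphs is governed by $\alpha$, which can be much smaller than $\operatorname{mas}(G)$. We now show that privacy brings $\operatorname{mas}(G)$ back. Along an acyclic ordering, the adversary can make the agent test the arms one after another, and each private test costs about $1/\epsilon$. The proof applies group privacy only to observed losses, a device familiar from stochastic lower bounds (Shariff and Sheffet 2018; Azize and Basu 2022).

**Theorem 3.8.** Let $m=\operatorname{mas}(G)\ge2$ and $T\ge2/\epsilon$. For every $\epsilon$-differentially private algorithm there is a loss sequence on which
$$\mathcal R\ge\frac1{44}\min\Big\{\frac m\epsilon,\ \sqrt{\frac T\epsilon}\Big\}.$$

*Proof.* Put
$$k=\lfloor1/\epsilon\rfloor,\qquad n=\min\big\{m-1,\ \lfloor\sqrt{T/(2k)}\rfloor\big\}\ge1,\qquad d=2nk.$$
Choose distinct arms $v_1,\dots,v_{n+1}$ such that $v_j\to v_i$ implies $j\le i$. Since $nd\le T$, the first $nd$ rounds can be split into $n$ consecutive windows of length $d$.

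Define a sequence $\ell^0$ as follows.

- For $i\le n$, arm $v_i$ has loss $1/2$ before window $i$, and loss $1$ from the start of that window on.
- Arm $v_{n+1}$ always has loss $1/2$.
- All other arms always have loss $1$.

Let $O_i$ count the rounds of window $i$ in which $I_t\to v_i$. Under $\ell^0$, each such round has loss $1$, and every round has loss at least $1/2$. The regret is therefore at least $\frac12\sum_i\mathbb E_{\ell^0}O_i$.

Suppose that this regret is at most $nk/4$. Then some $i$ has $\mathbb E_{\ell^0}O_i\le k/2$, and so $\mathbb P_{\ell^0}(O_i\le k)\ge1/2$. Obtain $\ell^i$ from $\ell^0$ by giving $v_i$ loss $0$ in window $i$ and loss $1/2$ afterwards.

Fix a sequence of actions up to the end of window $i$ with $O_i\le k$. Let $\ell'$ agree with $\ell^0$, except that $v_i$ has loss $0$ in the rounds counted by $O_i$. Along the fixed actions, $\ell'$ and $\ell^i$ produce the same feedback, so these actions have the same probability under both. Since $\ell'$ and $\ell^0$ differ in at most $k$ rounds, this probability is at least $e^{-\epsilon k}\ge1/e$ times the probability under $\ell^0$. Summing over such sequences gives
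$$\mathbb P_{\ell^i}(O_i\le k)\ge\frac1{2e}.$$

Under $\ell^i$, arm $v_i$ is optimal in every round, and in window $i$ it beats every other arm by at least $1/2$. When $O_i\le k$, it is played at most $k$ times in that window. The regret under $\ell^i$ is thus at least $(d-k)/(4e)\ge nk/(4e)$.

In either case some sequence forces regret at least $nk/(4e)$. Finally, $k\ge1/(2\epsilon)$ gives $nk\ge\frac14\min\{m/\epsilon,\sqrt{T/\epsilon}\}$, and $16e<44$. ∎

**Corollary 3.9.** Let $G$ be a perfect graph with $\alpha\ge2$, and let $T\ge C(\alpha^3+\alpha^2/\epsilon)$. The minimax $\epsilon$-private regret on $G$ is $\tilde\Theta(\sqrt{\alpha T}+\alpha/\epsilon)$.

*Proof.* The upper bound is Corollary 3.6(b). Theorem 3.8 gives the lower bound $\alpha/(44\epsilon)$. Mannor and Shamir (2011) prove that every algorithm has regret $\Omega(\sqrt{\alpha T})$ on an undirected graph once $T$ exceeds a constant multiple of $\alpha^3$. ∎

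On an arbitrary undirected graph, their lower bound and Corollary 3.6(a) show that the minimax private regret is $\tilde\Theta(\sqrt{\alpha T})$ whenever $T\ge C\alpha^3/\epsilon^2$. The analogous statement fails for directed graphs.

**Corollary 3.10.** No $\epsilon$-private algorithm has regret $\mathrm{poly}(\alpha,L)\,(\sqrt T+1/\epsilon)$ on all directed graphs.

*Proof.* Take one-sided feedback on $K=T$ arms, with $x\to x'$ exactly when $x\le x'$. Here $\alpha=1$ and $\operatorname{mas}(G)=T$, so Theorem 3.8 forces regret $\sqrt{T/\epsilon}/44$. At $\epsilon=T^{-1/2}$ this is $T^{3/4}/44$, whereas the proposed bound is $\tilde O(\sqrt T)$. ∎

## 4 Conclusion

On undirected feedback graphs, pure differential privacy preserves the rate $\tilde O(\sqrt{\alpha T})$, at an additive cost that is polylogarithmic in the number of arms and the horizon. On directed graphs it can cost a factor $1/\sqrt\epsilon$ even when $\alpha=1$.

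Some quantitative questions remain open. For general graphs we place the additive price between $\operatorname{mas}(G)/\epsilon$ and $\operatorname{mas}(G)^2/\epsilon$, but we do not close this gap. On directed graphs our leading term involves $\operatorname{mas}(G)$, and we do not prove that $\tilde O(\sqrt{\alpha T/\epsilon})$ is attainable. We have also made no attempt to optimize the logarithmic factors, which are large.
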